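# Low-Rank Matrix Recovery from Gaussian Measurements: Using Prior Subspaces at No Leading-Order Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization recovers an $n\times n$ matrix of rank $r=o(n)$ from $(6+o(1))nr$ Gaussian measurements. Penalties built from prior subspaces can lower this number when the prior is accurate, but the standard ones can raise it otherwise. We show that this risk is avoidable when the prior subspaces have dimension $k=o(n)$. We construct a semidefinite penalty that needs at most $(6+o(1))nr$ measurements for every matrix and every prior. Tuned to a fixed angle $\theta\in(0,\pi/2)$, it needs at most $(2+2\sin^2\theta+2\sqrt{1-\cos^4\theta}+o(1))nr$ when the singular subspaces lie within angle $\theta$ of the prior. No convex penalty improves the first constant for $r=o(n)$, or the second for $r=o(k)$. A second penalty has no tuning parameter and the same worst-case bound. When the prior is exact and $k/\log n\to\infty$, it needs at most $(6+o(1))kr$ measurements. We also quantify the worst-case losses of correlation maximization, the weighted nuclear norm and the dirty inductive model. The constants are proved for Gaussian measurements, not for entrywise sampling.

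## I. Introduction

A low-rank matrix $X^\star\in\mathbb R^{n\times n}$ is commonly reconstructed from $m$ linear measurements $y=\mathcal A(X^\star)$ by solving
$$\min_X f(X)\quad\text{s.t.}\quad \mathcal A(X)=y \tag{1}$$
with a convex penalty $f$. Unless stated otherwise, $\mathcal A$ has independent standard Gaussian entries. For the nuclear norm and rank $r=o(n)$, recovery begins at $(6+o(1))nr$ measurements [3]–[5]. This is three times the number of degrees of freedom.

One often has subspaces $\widetilde{\mathcal U},\widetilde{\mathcal V}$ that are believed to nearly contain the column and row spaces of $X^\star$. Zhang, Cui and Liu [1], [2] encode such a belief in a matrix $\Phi$ and maximize correlation with it:
$$f(X)=\|X\|_*-\lambda\langle\Phi,X\rangle. \tag{2}$$
In each of the applications that motivate [1], the belief can be wrong.

- **Semi-supervised clustering.** Some cluster directions may be almost invisible in the features.
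- **Collaborative filtering.** Attributes are numerous, and most may be irrelevant to the ratings.
- **Dynamic localization.** An earlier estimate may become obsolete without warning.

The tuning rule in [1] depends on the unknown angles between the prior and the truth. That paper closes by asking how $\Phi$ should be chosen, and why (2) tolerated weak priors better than a weighted nuclear norm in its experiments. Both questions are part of a larger one: *how much must a convex program lose on bad priors in order to gain the most from good ones?*

We show that, to leading order, it need lose nothing when the prior dimension $k$ satisfies $k\to\infty$ and $k=o(n)$. Let $P,Q$ be the orthogonal projections onto $\widetilde{\mathcal U},\widetilde{\mathcal V}$, and write $P^\perp=I-P$, $Q^\perp=I-Q$. For $w\in[0,1]$ define
$$f_w(X)=\min\ \tfrac12\operatorname{tr}(M+N+M'+N') \tag{3}$$
over symmetric matrices satisfying
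$$\begin{bmatrix}M'&P^\perp X\\X^TP^\perp&N\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}M&XQ^\perp\\Q^\perp X^T&N'\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}M&wX\\wX^T&N\end{bmatrix}\succeq0.$$
At $w=0$ this is a sum of two one-sided nuclear norms,
$$f_0(X)=\|P^\perp X\|_*+\|XQ^\perp\|_*.$$
For $w>0$ the third constraint smooths this function near the prior. The constant that governs our results is
$$\Psi(\theta)=2+2\sin^2\theta+2\sqrt{1-\cos^4\theta}. \tag{4}$$
It increases from $2$ to $6$ on $[0,\pi/2]$. For example, $\Psi(10^\circ)\approx2.55$ and $\Psi(30^\circ)\approx3.82$.

**Table I.** Leading-order measurement counts for $r\le k=o(n)$. The parameters $\lambda,\omega,\kappa$ are defined in Section V.

| Penalty | Accurate prior | Worst case | Reference |
|---|---|---|---|
| Nuclear norm | $6nr$ | $6nr$ | [4], [5] |
| Correlation ($k=r$, $\lambda<1$) | $\ge(2+4(1-\lambda)^2)nr$ | $\ge(2+4(1+\lambda)^2)nr$ | Theorem 4 |
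| Weighted ($r\ll k$, $\omega^2\le\frac12$) | $\ge(2+\frac{\omega^2}{1-\omega^2})nr$ | $\ge(2+\frac1{\omega^2(1-\omega^2)})nr$ | Theorem 4 |
| Dirty inductive | not computed | $\ge(10-4\kappa^2)nr$ | Theorem 4 |
| $f_w$, tuned to $\theta$ | $\le\Psi(\theta)nr$ at angle $\theta$ | $\le6nr$ | Theorem 1 |
| Untuned penalty $g$ ($k\gg\log n$) | $\le6kr$ if exact | $\le6nr$ | Theorem 3 |
| Any convex penalty ($r\ll k$) | $\ge\Psi(\theta)nr$ at angle $\theta>0$; $\ge6kr$ if exact | $\ge6nr$ | Theorems 2, 3 |

### A. Related Works

The closest works are [1], [2] and the weighted nuclear norm of Eftekhari, Yang and Wakin [6]. Refined weightings appear in [7]–[9]. In particular, Daei, Amini and Haddadi [7] tune weights to the principal angles so as to lower the Gaussian threshold. These papers work within a fixed family of penalties. Inductive methods [10], [11] assume exact subspaces. The dirty model of Chiang, Hsieh and Dhillon [12] adds a low-rank correction to allow for errors. We know of no earlier convex penalty that is shown to gain a constant factor from accurate priors while keeping the nuclear norm threshold for all priors.

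For entrywise sampling, [1] saves a logarithmic factor over the bounds then available. That factor has since been removed without any prior [13], [14]. This is one reason to measure the value of a prior by exact thresholds.

Several ingredients below have earlier sources.

- The term $\|P^\perp X\|_*$ was used for robust PCA by Zhan and Vaswani [15].
- Splitting a Gaussian matrix into two halves imitates the row and column decomposition in free probability [16]. We realize it with the tridiagonal and block models of [17], [18].
- Our converse uses the principle that convex hulls of atoms have the smallest descent cones [4], [19].
- The terms consistency and robustness come from algorithms with predictions [20].

### B. Organization

Section II fixes notation. Section III gives the guarantee for $f_w$ and its converse. Section IV treats priors that may be exact, and Section V analyzes the earlier programs. Section VI concludes. Proofs are in the appendices.

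## II. Preliminaries

Throughout, $n\ge3$, and both prior subspaces have dimension $k\ge1$. The target and the prior are fixed before $\mathcal A$ is drawn. Penalties are finite convex functions. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $G$ for an $n\times n$ standard Gaussian matrix. A *frame* is a matrix with orthonormal columns.

### A. Convex Geometry

Let $X=U\Sigma V^T$ have rank $r\ge1$, column space $\mathcal U$ and row space $\mathcal V$. Its tangent space $T$ has dimension $2nr-r^2$, and
$$\mathcal P_{T^\perp}H=(I-UU^T)H(I-VV^T),\qquad
\partial\|X\|_*=\{UV^T+W:W\in T^\perp,\ \|W\|\le1\}.$$

Let $\mathcal D(f,X)$ be the closed cone generated by $\{H:f(X+H)\le f(X)\}$. If $X$ is not a global minimizer, this cone equals $\{H:f'(X;H)\le0\}$.

The statistical dimension of a closed convex cone is $\delta(\mathcal D)=\mathbb E\|\Pi_{\mathcal D}G\|_F^2$, where $\Pi_{\mathcal D}$ is the Euclidean projection. It is monotone under inclusion and does not depend on the ambient space. Put $\delta_f(X)=\delta(\mathcal D(f,X))$. Subgradients lie in the polar cone, so
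$$\delta_f(X)\le\mathbb E\operatorname{dist}^2(G,\tau\,\partial f(X))\qquad(\tau>0). \tag{5}$$

### B. Two Useful Definitions

**Definition 1 (Alignment).** The matrix $X$ is *$\theta$-aligned* if $\|P^\perp U\|\le\sin\theta$ and $\|Q^\perp V\|\le\sin\theta$. It is *exact* if $X=PXQ$, and *unrelated* if $PU=QV=0$.

**Definition 2 (Consistency and robustness).** With suprema over nonzero matrices,
$$\operatorname{Con}_\theta(f)=\sup_{X\ \theta\text{-aligned}}\frac{\delta_f(X)}{n\operatorname{rank}X},\qquad
\operatorname{Rob}(f)=\sup_X\frac{\delta_f(X)}{n\operatorname{rank}X}.$$

We also use
$$b=2\sqrt k+4\sqrt{\log n},\qquad \tau_0=\sqrt n+2b,\qquad \tau_w=\tau_0+b/w\quad(w>0).$$
If $k=o(n)$ and $w$ is fixed, then $\tau_0^2$ and $\tau_w^2$ are both $(1+o(1))n$.

### C. Related Results

The first result shows that $\delta_f(X)$ is the number of measurements that (1) needs.

**Proposition 1** ([5, Theorem 7.1]). *Let $\delta=\delta_f(X^\star)$, $t>0$ and $q=4\exp(-t^2/(8\delta+8t))$. The probability that $X^\star$ is the unique solution of (1) is at least $1-q$ if $m\ge\delta+t$, and at most $q$ if $m\le\delta-t$.*

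**Proposition 2** ([21, Theorem II.13]). *An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+t$, except with probability $e^{-t^2/2}$. If $N\ge d$, its smallest singular value is at least $\sqrt N-\sqrt d-t$, except with the same probability.*

## III. Performance Guarantees

The following theorem is proved in Appendices A and B.

**Theorem 1.** *Let $w\in(0,1]$. For every prior and every $X$ of rank $r$,*
$$\delta_{f_w}(X)\le2nr+4\tau_w^2r. \tag{6}$$
*If $X$ is $\theta$-aligned and $\sin\theta\le w$, then*
$$\delta_{f_w}(X)\le2nr+\tau_w^2r\Big(w^2+2\sin^2\theta+\frac{1-\cos^4\theta}{w^2}\Big). \tag{7}$$

**Remark 1 (Unreliable prior).** Fix $w$ and let $k,r=o(n)$. By (6), $f_w$ never needs more than $1+o(1)$ times as many measurements as the nuclear norm. A wrong prior or a badly chosen $w$ can forfeit the gain, but causes no leading-order loss.

**Remark 2 (Reliable prior).** The choice $w=(1-\cos^4\theta)^{1/4}$ lies in $[\sin\theta,1]$. For fixed $\theta>0$ and $k=o(n)$, it turns (7) into $(\Psi(\theta)+o(1))nr$. This bound does not involve $k$. One may therefore pool many candidate priors into their span, provided its dimension is $o(n)$. Only one of them has to be accurate.

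**Remark 3 (Choice of $\Phi$ and $\lambda$).** Let $\Phi=P\Phi Q$ with $\|\Phi\|\le1$, and let $\eta\ge w$ be positive. Applying inequality (11) below to each singular pair gives
$$f_w(X)\le(\eta+\eta^{-1})\Big(\|X\|_*-\frac{\langle\Phi,X\rangle}{1+\eta^2}\Big).$$
Thus $f_w$ lies below a whole family of objectives of type (2), and no $\Phi$ has to be chosen. Suppose that $w=0$ and all principal angles equal $\theta\in(0,\pi/2)$. Then equality holds for $\Phi=PUV^TQ/\cos^2\theta$ and $\eta=\sin\theta$. The resulting $\lambda=1/(1+\sin^2\theta)$ is the value that [1] computes from the true angles.

The converse, proved in Appendix C, covers all convex penalties.

**Theorem 2.** *Let $n\to\infty$. Let $f$ be any finite convex function, which may depend on $n,m,r,\theta$ and the prior.*

*(a) If $r=o(n)$, some $X$ of rank $r$ has $\delta_f(X)\ge(6-o(1))nr$.*

*(b) Fix $\theta\in(0,\pi/2)$. If $r=o(k)$ and $k=o(n)$, some $\theta$-aligned $X$ of rank $r$ has*
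$$\delta_f(X)\ge(\Psi(\theta)-o(1))nr.$$

*(c) If only $r\le k=o(n)$ is assumed, (b) holds with $2+8\sin^2\theta/(1+\sin^2\theta)$ in place of $\Psi(\theta)$.*

**Remark 4 (No tradeoff).** Let $k\to\infty$ with $k=o(n)$, fix $\theta\in(0,\pi/2)$, and choose $w$ as in Remark 2. Theorems 1 and 2 give
$$\operatorname{Con}_\theta(f_w)\to\Psi(\theta),\qquad\operatorname{Rob}(f_w)\to6.$$
No convex penalty improves either limit, even by giving up the other entirely.

If one cares only about a single rank comparable to $k$, our bounds do not match. Numerically, $\Psi$ exceeds the constant in (c) by less than $15\%$ at every angle.

Without noise, one could also solve several programs and keep the solution of lowest rank. A single penalty has the advantage that it carries over directly to noisy problems.

**Corollary 1.** *Let $D$ be the right side of (6), or of (7) when it applies to $X^\star$.*

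*(a) Let $y=\mathcal A(X^\star)+e$ with $|e|\le\varepsilon$, and suppose $\sqrt{m-1}>\sqrt D+t$ with $t>0$. With probability at least $1-e^{-t^2/2}$, every minimizer $\widehat X$ of $f_w$ subject to $|\mathcal A(X)-y|\le\varepsilon$ satisfies*
$$\|\widehat X-X^\star\|_F\le\frac{2\varepsilon}{\sqrt{m-1}-\sqrt D-t}.$$

*(b) For $\sigma>0$, the minimizer $\widehat X$ of $\frac12\|X^\star+\sigma G-X\|_F^2+\sigma\tau_wf_w(X)$ satisfies $\mathbb E\|\widehat X-X^\star\|_F^2\le\sigma^2D$.*

## IV. Case Study: Subspaces That May Be Exact

If the prior is known to be exact, the problem reduces to size $k\times k$, and $6kr$ measurements suffice to leading order. The penalty
$$g(X)=\|P^\perp X\|_*+\|XQ^\perp\|_*+\frac b{\tau_0}\|X\|_* \tag{8}$$
obtains this saving without relying on the prior being exact. It uses neither the rank nor any angle. The proof is in Appendix D.

**Theorem 3.** *(a) Every exact $X$ of rank $r$ has $\delta_g(X)\le2kr+b^2r$. This is $(6+o(1))kr$ if $k/\log n\to\infty$.*

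*(b) If $k=o(n)$, then uniformly over all $X$ and all priors, with $r=\operatorname{rank}X$,*
$$\delta_g(X)\le(1+o(1))\big(4nr+2n\|P^\perp U\|_F\|Q^\perp V\|_F\big)\le(6+o(1))nr.$$

*(c) If $r=o(k)$, every convex penalty $f$ has $\delta_f(X)\ge(6-o(1))kr$ at some exact $X$ of rank $r$.*

*(d) Let $r=o(k)$ and $k=o(n)$. Suppose a convex penalty $f$ has $\delta_f(X)=o(nr)$ uniformly over exact matrices of rank $r$. Then for each fixed $\theta\in(0,\pi/2)$, some $\theta$-aligned $X$ of rank $r$ has*
$$\delta_f(X)\ge\Big(2+\frac4{1+\cos^2\theta}-o(1)\Big)nr.$$

**Remark 5 (The nuclear norm is dominated).** For $k,r=o(n)$, the penalty $g$ is never worse than the nuclear norm to leading order. It is better by a constant factor whenever $\|PU\|_F^2/r$ or $\|QV\|_F^2/r$ is bounded away from zero. This resembles the improvement obtained by James–Stein shrinkage toward an arbitrary guess [24].

**Remark 6 (The price of exactness).** Theorem 1 approaches $2nr$ at small fixed angles. By (d), a penalty that needs only $o(nr)$ on exact matrices must need at least about $4nr$ there. So there is a real tradeoff, and it is between exact and slightly inexact priors. At angle $\theta$, part (b) gives $(4+2\sin^2\theta)nr$. This exceeds the bound in (d) by at most $(6-4\sqrt2)nr<0.35\,nr$.

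## V. Comparison with Earlier Programs

We compare the programs analytically. The proof is in Appendix E.

**Theorem 4.** *Let $r\le k=o(n)$, and fix the parameters $\lambda,\omega,\kappa,\theta$. Each bound below holds up to an additive $o(1)$.*

*(a) Let $k=r$, let $\Phi=P\Phi Q$ be a partial isometry of rank $r$, and let $f$ be (2) with $\lambda\in[0,1]$. Every unrelated $X$ of rank $r$ has $\delta_f(X)/(nr)\le25/4$. If $\lambda<1$, then*
$$\frac{\delta_f(\pm\Phi)}{nr}\ge2+4(1\mp\lambda)^2.$$

*(b) Let $f(X)=\|(\omega P+P^\perp)X(\omega Q+Q^\perp)\|_*$ with $\omega\in(0,1]$. If $k=r$, every unrelated $X$ of rank $r$ has*
$$\frac{\delta_f(X)}{nr}\ge\frac{16}{1+(1+\omega)^2}.$$
*If $r=o(k)$ and $\omega^2\le1/2$, then $\delta_f(X)/(nr)$ is at least $2+\frac{\omega^2}{1-\omega^2}$ for exact $X$ of rank $r$, and at least $2+\frac1{\omega^2(1-\omega^2)}$ for unrelated $X$ of rank $r$.*

*(c) Let $f(X)=\min_{M=PMQ}\big(\|X-M\|_*+\kappa\|M\|_*\big)$ with $\kappa\in[0,1)$, and put $\alpha=\arccos\kappa$. If $0<2\theta<\alpha$, some $\theta$-aligned $X$ of rank $r$ has*
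$$\frac{\delta_f(X)}{nr}\ge6+4\sin^2(\alpha-2\theta).$$

**Remark 7 (Robustness of correlation maximization).** Parts (a) and (b) give a Gaussian counterpart of the behavior observed in [1]. With an unrelated prior and $k=r$, correlation maximization needs at most $6.25nr$ measurements. Strong weighting needs nearly $8nr$ or more.

The advantage does not extend to all errors. A sign error in $\Phi$, which weighting does not see, costs nearly $18nr$ or more when $\lambda$ is close to $1$. For $r\ll k$, the weighted norm cannot approach $2nr$ on exact matrices without an unbounded worst case.

## VI. Conclusion

For Gaussian measurements and prior subspaces of dimension $1\ll k\ll n$, one convex penalty attains both the best threshold at a prescribed angle and the best worst-case threshold. For $\log n\ll k\ll n$, an untuned penalty does the same for exact priors.

Two cases remain open. One is the exact optimum at a single rank comparable to $k$. The other is entrywise sampling. Lemma 2 below is deterministic and applies to any measurement operator, but we have not proved sharp constants in that setting.

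## Appendix A: Proof of Theorem 1

The probabilistic input is the following lemma, proved in Appendix B. It splits a Gaussian matrix of norm about $2\sqrt n$ into two parts of norm about $\sqrt n$. Each part avoids one prescribed subspace.

**Lemma 1.** *Let $\Gamma$ be an $N\times N$ standard Gaussian matrix with $N\le n$. Let $\Pi,\Pi'$ be fixed orthogonal projections of the same rank $d$, where $1\le d\le k$. Then*
$$\Gamma=A+B+\Pi\Gamma\Pi',\qquad\Pi A=0,\qquad B\Pi'=0,$$
*and, except with probability $3n^{-7}$, we have $\|A\|,\|B\|\le\tau_0$ and $\|\Pi\Gamma\Pi'\|\le b$.*

**1) Dual form of the penalty.** Call a triple $(A,B,C)$ of $n\times n$ matrices *admissible* if
$$\begin{bmatrix}I-BB^T&C\\C^T&I-A^TA\end{bmatrix}\succeq0. \tag{9}$$
Admissible triples form a compact convex set. It contains $(A,B,0)$ and $(0,0,C)$ for all contractions $A,B,C$. We claim that
$$f_w(X)=\max_{(A,B,C)\text{ admissible}}\langle P^\perp A+BQ^\perp+wC,\;X\rangle. \tag{10}$$

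The zero triple is strictly feasible, so Lagrange duality applies. Give (9) the multiplier $\frac12\begin{bmatrix}M&-K\\-K^T&N\end{bmatrix}\succeq0$. Maximizing over $C$ forces $K=wX$. By the Schur complement,
$$\sup_A\Big(\langle A,P^\perp X\rangle-\tfrac12\operatorname{tr}(ANA^T)\Big)$$
is the least $\frac12\operatorname{tr}M'$ allowed by the first constraint in (3). Maximizing over $B$ gives the second constraint in the same way. This proves (10).

Consequently, $\partial f_w(X)$ consists of the matrices $Y=P^\perp A+BQ^\perp+wC$ that attain the maximum.

For an admissible triple and vectors $u,v$, (9) gives
$$2u^TCv\le(|u|^2-|B^Tu|^2)+(|v|^2-|Av|^2),$$
and the right side is nonnegative. For $\eta>0$ we also have $2u^TP^\perp Av\le\eta^{-1}|P^\perp u|^2+\eta|Av|^2$, and similarly for $B$. If $\eta\ge w$, adding these bounds yields
$$u^TYv\le\frac\eta2\big(|u|^2+|v|^2\big)+\frac1{2\eta}\big(|P^\perp u|^2+|Q^\perp v|^2\big). \tag{11}$$

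**2) Subgradients.** Call a maximizer $(A_0,B_0,C_0)$ of (10) *reduced* if its column and row spaces are contained in the following subspaces.

| | Column space | Row space |
|---|---|---|
| $A_0$ | $P^\perp\mathcal U$ | $\mathcal V$ |
| $B_0$ | $\mathcal U$ | $Q^\perp\mathcal V$ |
| $C_0$ | $\mathcal U$ | $\mathcal V$ |

In that case $Y_0=A_0+B_0+wC_0$ belongs to $T\cap\partial f_w(X)$.

**Lemma 2.** *Let $w\in[0,1]$. A reduced maximizer exists, and every reduced maximizer has the following properties.*

*(a) If $(A,B,C)$ is admissible, $A,B,C\in T^\perp$, $PA=0$ and $BQ=0$, then $Y_0+A+B+wC\in\partial f_w(X)$.*

*(b) $\|Y_0\|_F^2\le4r$.*

*Proof.* Take any maximizer and replace it by $(AVV^T,\ UU^TB,\ UU^TCVV^T)$. The matrix in (9) becomes its compression to $\mathcal U\oplus\mathcal V$, plus the identity on the complement. Next project the columns of $A$ onto $P^\perp\mathcal U$ and the rows of $B$ onto $Q^\perp\mathcal V$. This can only decrease $A^TA$ and $BB^T$. Neither step changes the objective, so the result is a reduced maximizer.

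(a) The columns of $A$ are orthogonal to $\mathcal U+\widetilde{\mathcal U}$, which contains $P^\perp\mathcal U$. Hence $A_0^TA=0$, and likewise $B_0B^T=0$.

For the sum of the two triples, the matrix in (9) is therefore block diagonal with respect to $\mathcal U\oplus\mathcal V$ and its complement. The first block comes from $(A_0,B_0,C_0)$ and the second from $(A,B,C)$. Both are positive semidefinite. The objective is unchanged because $X\in T$.

(b) Choose an orthonormal basis $v_j$ of $\mathcal V$ that diagonalizes $A_0^TA_0$, with eigenvalues $\alpha_j^2$. Choose an orthonormal basis $u_i$ of $\mathcal U$ that diagonalizes $B_0B_0^T$, with eigenvalues $\beta_i^2$. Here $\alpha_j,\beta_i\in[0,1]$. By polar decomposition and (9), there are $r\times r$ contractions $(x_{ij}),(y_{ij}),(z_{ij})$ with
$$u_i^TA_0v_j=\alpha_jx_{ij},\qquad u_i^TB_0v_j=\beta_iy_{ij},\qquad u_i^TC_0v_j=\sqrt{(1-\alpha_j^2)(1-\beta_i^2)}\,z_{ij}.$$

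Put $\gamma_{ij}=1-(\alpha_j^2+\beta_i^2)/2$. This bounds the square root, and $\alpha_j+\beta_i+\gamma_{ij}\le2$. Cauchy–Schwarz gives
$$(u_i^TY_0v_j)^2\le2\big(\alpha_jx_{ij}^2+\beta_iy_{ij}^2+\gamma_{ij}z_{ij}^2\big).$$
The remaining two blocks of $Y_0$ have total squared norm
$$\sum_j\alpha_j^2\Big(1-\sum_ix_{ij}^2\Big)+\sum_i\beta_i^2\Big(1-\sum_jy_{ij}^2\Big).$$
Each row and column of a contraction has norm at most one. Adding the contributions, and using $\alpha_j^2\le2\alpha_j$ and $\beta_i^2\le2\beta_i$, we get
$$\|Y_0\|_F^2\le\sum_j(1+2\alpha_j-\alpha_j^2)+\sum_i(1+2\beta_i-\beta_i^2)\le4r.\qquad\blacksquare$$

**Lemma 3.** *If $X$ is $\theta$-aligned and $\sin\theta\le w$ with $w\in(0,1]$, some reduced maximizer satisfies*
$$\|Y_0\|_F^2\le r\Big(w^2+2\sin^2\theta+\frac{1-\cos^4\theta}{w^2}\Big).$$

*Proof.* In this proof, choose orthonormal bases $U,V$ of $\mathcal U,\mathcal V$ such that $U^TP^\perp U=\operatorname{diag}(x_i)$ and $V^TQ^\perp V=\operatorname{diag}(x_j')$. Write $X=USV^T$. Set
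$$h_i=w^2+x_i,\qquad h_j'=w^2+x_j',\qquad H=\operatorname{diag}(h_i),\qquad H'=\operatorname{diag}(h_j').$$
Take an SVD $H^{1/2}SH'^{1/2}=O_1\Lambda O_2^T$, and put $L=UH^{-1/2}O_1$ and $R=VH'^{-1/2}O_2$. Then
$$X=L\Lambda R^T,\qquad L^T(w^2I+P^\perp)L=R^T(w^2I+Q^\perp)R=I. \tag{12}$$

Since $x_i,x_j'\le w^2$, both $L^TP^\perp L$ and $R^TQ^\perp R$ are at most $I/2$. Hence
$$\Delta=w^{-2}\big(I-L^TP^\perp L-R^TQ^\perp R\big)\succeq0.$$
With $^+$ denoting the pseudoinverse, define
$$A_0=w^{-1}P^\perp LR^+,\qquad B_0=w^{-1}(L^+)^TR^TQ^\perp,\qquad C_0=(L^+)^T\Delta R^+.$$
By (12),
$$L^T(I-B_0B_0^T)L=R^T(I-A_0^TA_0)R=L^TC_0R=\Delta.$$
On $\mathcal U\oplus\mathcal V$, the matrix in (9) is thus congruent to $\begin{bmatrix}\Delta&\Delta\\\Delta&\Delta\end{bmatrix}$. On the complement it is the identity. So the triple is admissible.

Substitution gives
$$wY_0R=(w^2I+P^\perp)L,\qquad wY_0^TL=(w^2I+Q^\perp)R. \tag{13}$$
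Therefore $\langle Y_0,X\rangle=\operatorname{tr}\Lambda/w$. Applying (11) with $\eta=w$ to the columns of $L$ and $R$ shows that $f_w(X)\le\operatorname{tr}\Lambda/w$. The triple is thus a reduced maximizer.

It remains to compute the norm. The $i$th column of $(w^2I+P^\perp)U$ is $h_iu_i+e_i$, where $e_i=P^\perp u_i-x_iu_i$. The vectors $e_i$ are orthogonal to $\mathcal U$ and to each other, and $|e_i|^2=x_i(1-x_i)$. Put $O=O_1O_2^T$ and $q_i=x_i(1-x_i)/h_i$, and define $q_j'$ likewise. Reading the three blocks of $Y_0$ from (13) gives
$$w^2\|Y_0\|_F^2=\sum_{i,j}O_{ij}^2\big(h_ih_j'+q_ih_j'+h_iq_j'\big).$$
Both $h_i$ and $h_i+q_i=1+2w^2-w^2(1+w^2)/h_i$ increase with $x_i$. So the bracket increases with $x_i$, and by symmetry with $x_j'$. At $x_i=x_j'=\sin^2\theta$ it equals $w^4+2w^2\sin^2\theta+1-\cos^4\theta$. Finally, $\sum O_{ij}^2=r$. $\blacksquare$

**3) Completion of the proof.** View $\mathcal P_{T^\perp}G$ as a Gaussian matrix of size $n-r$. (If $r=n$, it is zero and there is nothing to split.) Apply Lemma 1 with subspaces of dimension $\min(k,n-r)$ that contain
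$$(\widetilde{\mathcal U}+\mathcal U)\cap\mathcal U^\perp\quad\text{and}\quad(\widetilde{\mathcal V}+\mathcal V)\cap\mathcal V^\perp.$$
Outside an event $\mathcal B$ of probability at most $3n^{-7}$, we obtain $A,B,C\in T^\perp$ with
$$\mathcal P_{T^\perp}G=A+B+C,\qquad PA=BQ=0,\qquad\|A\|,\|B\|\le\tau_0,\qquad\|C\|\le b. \tag{14}$$

The triple $\tau_w^{-1}(A,B,C/w)$ is a convex combination of $(A/\tau_0,B/\tau_0,0)$ and $(0,0,C/b)$, so it is admissible. Lemma 2(a) gives
$$\tau_wY_0+\mathcal P_{T^\perp}G\in\tau_w\partial f_w(X).$$
On $\mathcal B$ we use the subgradient $Y_0$ instead. By Cauchy–Schwarz, $\mathbb E[\|G\|_F^2\mathbf 1_{\mathcal B}]\le3n^{-3/2}\le1$. Hence
$$\mathbb E\operatorname{dist}^2(G,\tau_w\partial f_w(X))\le\mathbb E\|\mathcal P_TG-\tau_wY_0\|_F^2+1\le2nr+\tau_w^2\|Y_0\|_F^2. \tag{15}$$
Theorem 1 follows from (5), Lemma 2(b) and Lemma 3. $\blacksquare$

*Proof of Corollary 1.* By [22, Corollary 3.5], the bound in (a) holds with $\sqrt D$ replaced by the Gaussian width of the unit directions in the descent cone. That width is at most $\sqrt{\delta_{f_w}(X^\star)}\le\sqrt D$.

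For (b) we use the argument of [23]. The proximal map is nonexpansive and sends $X^\star+\sigma\tau_wY$ to $X^\star$ for every $Y\in\partial f_w(X^\star)$. The error is therefore at most $\sigma\operatorname{dist}(G,\tau_w\partial f_w(X^\star))$, and (15) applies. $\blacksquare$

## Appendix B: Proof of Lemma 1

Let $E_0,F_0$ be frames spanning the ranges of $\Pi,\Pi'$. We extend them to orthogonal matrices $[E_0\ E_1\ \cdots]$ and $[F_0\ F_1\ \cdots]$.

Suppose the frames with index at most $j$ have been chosen. Suppose also that, given everything revealed so far, $\Gamma$ is standard Gaussian on the orthogonal complements of the frames with index less than $j$. This holds for $j=0$.

Split this Gaussian matrix along $E_j$ and $F_j$ into four independent blocks, and reveal all except the lower right one. Let $E_{j+1}$ be the polar factor of the lower left block. Let $F_{j+1}$ be the polar factor of the transpose of the upper right block. If fewer than $d$ dimensions remain, take any bases of what remains. The unrevealed block is still standard Gaussian, so the induction continues.

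The blocks $\Gamma_{ij}=E_i^T\Gamma F_j$ have three properties.

1. $\Gamma_{ij}=0$ when $|i-j|\ge2$.
2. $\Gamma_{jj}$ is standard Gaussian of size at most $d$.
3. $\Gamma_{j+1,j}$ and $\Gamma_{j,j+1}$ each have the nonzero singular values of an $(N-(j+1)d)\times d$ standard Gaussian matrix. When square, they are positive semidefinite.

Apply Proposition 2 with $t=4\sqrt{\log n}$ to the at most $3n$ nonzero blocks. Except with probability $3n^{-7}$, the diagonal blocks have norm at most $b$ and the others have norm at most $\sqrt n+b$. Define
$$A=\sum_{j\ge0}E_{j+1}\Gamma_{j+1,j}F_j^T+\sum_{j\ge1}E_j\Gamma_{jj}F_j^T,\qquad B=\sum_{j\ge0}E_j\Gamma_{j,j+1}F_{j+1}^T.$$
Within each sum, the terms have mutually orthogonal row spaces and mutually orthogonal column spaces. The norm of each sum is therefore the largest norm of its terms. Thus $\|A\|,\|B\|\le\sqrt n+2b=\tau_0$. The remaining claims hold by construction. $\blacksquare$

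## Appendix C: Proof of Theorem 2

For a fixed $X$ of rank $r$, put
$$\mathcal E=P\mathcal U+P^\perp\mathcal U,\qquad\mathcal F=Q\mathcal V+Q^\perp\mathcal V,$$
$$\mathcal S=\{KV^T+UK'^T:\ \text{the columns of }K,K'\text{ lie in }\mathcal E^\perp,\mathcal F^\perp\text{ respectively}\}.$$
The spaces $\mathcal E,\mathcal F$ are invariant under $P,Q$ respectively, and $\dim\mathcal S\ge2r(n-2r)$. All our lower bounds rest on the next lemma, in which $k=0$ is allowed.

**Lemma 4.** *Let $k,r=o(n)$ and fix $y\in(0,1]$. If $y<1$, assume also that $r=o(k)$. There are integers $J\to\infty$ and frames $\bar U,\bar V$ with $Jr$ columns, depending on $G$, such that*
$$\bar U\perp\mathcal E,\qquad\bar V\perp\mathcal F,\qquad\bar U^TP^\perp\bar U=\bar V^TQ^\perp\bar V=yI,$$
*and $Z_y=\bar U\bar V^T/J$ satisfies*
$$\langle G,Z_y\rangle\ge(2\sqrt y-o(1))\,r\sqrt n\quad\text{with probability }1-o(1). \tag{16}$$

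*Let $H$ be deterministic, with column space in $\mathcal E$, row space in $\mathcal F$, and $\|H\|_F^2\le\rho r$ for a constant $\rho>0$. If a fixed closed convex cone $\mathcal D$ contains $H+Z_y$ almost surely, then*
$$\delta(\mathcal D)\ge(4y/\rho-o(1))nr.$$
*If $\mathcal D$ also contains $\mathcal S$, then*
$$\delta(\mathcal D)\ge(2+4y/\rho-o(1))nr.$$

*Proof.* Choose subspaces of dimension $n-k-r$ in $\widetilde{\mathcal U}^\perp\cap\mathcal E^\perp$ and in $\widetilde{\mathcal V}^\perp\cap\mathcal F^\perp$.

Suppose $y<1$. Choose $J\to\infty$ with $d=Jr\le k-r$. Take frames $E_0,F_0$ with $d$ columns in $\widetilde{\mathcal U}\cap\mathcal E^\perp$ and $\widetilde{\mathcal V}\cap\mathcal F^\perp$, and adjoin them to the chosen subspaces.

Suppose $y=1$. Choose $J\to\infty$ with $d=Jr=o(n)$, and take any frames $E_0,F_0$ with $d$ columns inside the chosen subspaces.

In either case, run the construction of Appendix B on the compression of $G$ to these spaces. Its size is $(1-o(1))n$. For a fixed integer $\ell$, set
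$$\bar U=\sum_{j=0}^\ell a_jE_j,\qquad\bar V=\sum_{j=0}^\ell a_jF_j,$$
where $a_0=\sqrt{1-y}$ and $a_1,\dots,a_\ell>0$ are proportional to $y^{j/2}$ with $\sum_{j\ge1}a_j^2=y$. The required identities hold exactly.

Properties 1–3 of Appendix B and Proposition 2 give, with probability $1-o(1)$,
$$\langle G,\bar U\bar V^T\rangle=\sum_{i,j}a_ia_j\operatorname{tr}\Gamma_{ij}\ge d\sqrt n\Big(2\sum_{j<\ell}a_ja_{j+1}-o(1)\Big).$$
As $\ell\to\infty$, the sum $\sum a_ja_{j+1}$ tends to $\sqrt y$. Letting $\ell$ grow sufficiently slowly proves (16).

Next, $\|Z_y\|_*=r$ and $\|Z_y\|_F^2=r/J=o(r)$. Also, $\langle G,H\rangle$ is centered with variance at most $\rho r$. The projection of $G$ onto the ray through $H+Z_y$ thus has squared norm at least $(4y/\rho-o(1))nr$ with probability $1-o(1)$.

This ray is orthogonal to $\mathcal S$. If $\mathcal S\subset\mathcal D$, the lower bound on $\|\Pi_{\mathcal D}G\|_F^2$ increases by $\|\mathcal P_{\mathcal S}G\|_F^2$, whose mean is $\dim\mathcal S$. Taking expectations finishes the proof. $\blacksquare$

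**Part (a).** Set $P=Q=0$, and let $X$ maximize $f$ over the partial isometries of rank $r$. By convexity, $f\le f(X)$ on their convex hull. Hence $\mathcal D(f,X)$ contains the tangent directions $\mathcal S$. It also contains $Z_1-X$, since $Z_1$ is an average of $J$ partial isometries of rank $r$. Apply Lemma 4 with $y=\rho=1$.

**Parts (b) and (c).** Write $s=\sin\theta$ and $c=\cos\theta$. Define the compact set
$$\mathcal O_\theta=\{UV^T:\ U^TU=V^TV=I_r,\ \ U^TP^\perp U=V^TQ^\perp V=s^2I_r\}.$$
Its elements are $\theta$-aligned. Let $X=UV^T$ maximize $f$ on it. Then $\mathcal D(f,X)$ contains the initial velocity of every curve in $\operatorname{conv}\mathcal O_\theta$ that starts at $X$.

Put
$$U_0=PU/c,\qquad U_1=P^\perp U/s,\qquad U(\varphi)=\cos\varphi\,U_0+\sin\varphi\,U_1.$$
Define $V_0,V_1,V(\varphi)$ likewise, and let $X(\varphi)=U(\varphi)V(\varphi)^T$. Then $X(\theta)=X$, $\langle X'(\theta),X\rangle=0$ and $\|X'(\theta)\|_F^2=2r$.

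Rotating $U_0$ inside $\widetilde{\mathcal U}$ and $U_1$ inside $\widetilde{\mathcal U}^\perp$ stays in $\mathcal O_\theta$, and so does the same operation on $V$. Since $s,c>0$, this gives $\mathcal S\subset\mathcal D(f,X)$.

For small $\epsilon\ge0$, define $\varphi(\epsilon)$ near $\theta$ by $(1-\epsilon)\sin^2\varphi+\epsilon y=s^2$. Split the frames of Lemma 4 into $J$ pairs $\bar U_i,\bar V_i$ with $r$ columns each. For either common choice of sign,
$$\big(\sqrt{1-\epsilon}\,U(\varphi)\pm\sqrt\epsilon\,\bar U_i\big)\big(\sqrt{1-\epsilon}\,V(\varphi)\pm\sqrt\epsilon\,\bar V_i\big)^T\in\mathcal O_\theta.$$
Averaging over the sign and over $i$ shows that $(1-\epsilon)X(\varphi(\epsilon))+\epsilon Z_y\in\operatorname{conv}\mathcal O_\theta$. The initial velocity of this curve is $H+Z_y$, where
$$H=-X+\frac{s^2-y}{2sc}X'(\theta),\qquad\frac{\|H\|_F^2}r=1+\frac{(y-s^2)^2}{2s^2c^2}.$$
Lemma 4 gives
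$$\frac{\delta_f(X)}{nr}\ge2+\frac{8s^2c^2y}{2s^2c^2+(y-s^2)^2}-o(1).$$

For (c), take $y=1$. For (b), take $y=\sqrt{1-c^4}$. Then $2s^2c^2=y^2-s^4$, so the denominator is $2y(y-s^2)$ and the fraction is $2(y+s^2)$. This gives $\Psi(\theta)$. $\blacksquare$

## Appendix D: Proof of Theorem 3

In (a) and (b), the exceptional event of Lemma 1 is handled as in (15).

**(a)** For exact $X$, every admissible triple attains the maximum in (10) at $w=0$. Apply Lemma 1 to $G$ with the projections $P,Q$. Then $G=A+B+PGQ$ and
$$A+B+bUV^T+\mathcal P_{T^\perp}(PGQ)\in\tau_0\partial g(X).$$
The difference between $G$ and this point is $\mathcal P_T(PGQ)-bUV^T$. Its mean squared norm is $2kr-r^2+b^2r$.

**(b)** Take a reduced maximizer for $f_0$. By (14) and Lemma 2(a), $\tau_0(A_0+B_0)+A+B\in\tau_0\partial f_0(X)$. Also $bUV^T+C\in b\,\partial\|X\|_*$. Hence
$$\delta_g(X)\le2nr+\big(\tau_0\|A_0+B_0\|_F+b\sqrt r\big)^2.$$
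The matrices $A_0=P^\perp A_0$ and $B_0=B_0Q^\perp$ are contractions of rank at most $r$, and
$$\langle A_0,B_0\rangle=\langle U^TA_0V,U^TB_0V\rangle\le\|P^\perp U\|_F\|Q^\perp V\|_F.$$
Thus $\|A_0+B_0\|_F^2\le2r+2\|P^\perp U\|_F\|Q^\perp V\|_F$. The claim follows from $b=o(\sqrt n)$.

**(c)** Restrict $f$ to the exact matrices, which form a copy of $\mathbb R^{k\times k}$. Restriction can only shrink a descent cone. Apply Theorem 2(a) with $k$ in place of $n$.

**(d)** We use the notation of Appendix C. Fix $R>0$. We first show that, for large $n$,
$$\max_{R\mathcal O_0}f\le\max_{\mathcal O_\theta}f. \tag{17}$$
Suppose not, and let $RX_0$ attain the left side. Since $Z_{s^2}\in\operatorname{conv}\mathcal O_\theta$, the descent cone at $RX_0$ contains $Z_{s^2}-RX_0$. Lemma 4 then gives $\delta_f(RX_0)\ge(4s^2/R^2-o(1))nr$, contrary to the hypothesis.

Now let $X$ maximize $f$ on $\mathcal O_\theta$. Its descent cone contains $\mathcal S$ and $Z_{s^2}-X$. By (17) it also contains $U_0V_0^T-X/R$. It therefore contains $H+Z_{s^2}$ with
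$$H=c^2U_0V_0^T-(1+c^2/R)X.$$
Since $\langle X,U_0V_0^T\rangle=c^2r$, we have $\|H\|_F^2/r\to1-c^4$ as $R\to\infty$. Apply Lemma 4, and then let $R\to\infty$. The resulting constant is
$$2+\frac{4s^2}{1-c^4}=2+\frac4{1+c^2}.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 4

For the lower bounds we use the description of $\mathcal D(f,X)$ by directional derivatives. It applies because $f(X)>f(0)$ in each case.

**(a)** At $X=\pm\Phi$,
$$f'(X;H)=(1\mp\lambda)\langle X,H\rangle+\|\mathcal P_{T^\perp}H\|_*.$$
The descent cone thus contains $\mathcal S$ and $Z_1-X/(1\mp\lambda)$. Lemma 4 gives the lower bounds.

If $X$ is unrelated, then $\Phi\in T^\perp$. Put $\tau=2\tau_0+b$. Then
$$\operatorname{dist}^2(G,\tau\partial f(X))=\|\mathcal P_TG-\tau UV^T\|_F^2+\sum_i\big(\sigma_i(\mathcal P_{T^\perp}G+\tau\lambda\Phi)-\tau\big)_+^2.$$
When (14) holds, $\|\mathcal P_{T^\perp}G\|\le\tau$. By Weyl's inequality, at most $r$ terms of the sum are nonzero.

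For unit vectors $u,v$, put $p=|P^\perp u|$ and $q=|Q^\perp v|$. Then (14) gives
$$u^T(\mathcal P_{T^\perp}G+\tau\lambda\Phi)v\le\frac\tau2(p+q)+b+\frac\tau2(2-p^2-q^2)\le\frac{5\tau}4+b.$$
On the exceptional event, use the subgradient $UV^T$. Hence
$$\delta_f(X)\le2nr+\tau^2r+(\tau/4+b)^2r=(25/4+o(1))nr.$$

**(b)** Put $D_1=\omega P+P^\perp$ and $D_2=\omega Q+Q^\perp$. Let $a=\omega^2$ for exact $X$, and $a=1$ for unrelated $X$. In both cases,
$$f'(X;H)=a\langle UV^T,H\rangle+\|D_1(\mathcal P_{T^\perp}H)D_2\|_*.$$
We have $\|D_1Z_yD_2\|_*=r(\omega^2+(1-\omega^2)y)$. So the descent cone contains $\mathcal S$ and
$$Z_y-a^{-1}\big(\omega^2+(1-\omega^2)y\big)UV^T.$$
If $r=o(k)$ and $\omega^2\le1/2$, take $y=\omega^2/(1-\omega^2)$. Lemma 4 gives the constant $2+a^2/(\omega^2(1-\omega^2))$, which proves both claims in this regime.

Now let $k=r$ and let $X$ be unrelated. Put
$$W=PG(Q^\perp-VV^T)+(P^\perp-UU^T)GQ.$$
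This matrix lies in $T^\perp$, has rank at most $2r$, and satisfies $D_1WD_2=\omega W$. With probability $1-o(1)$,
$$\langle G,W\rangle=\|W\|_F^2=(2+o(1))nr,\qquad\|W\|_*\le(2+o(1))r\sqrt n.$$
The direction
$$H=\mathcal P_{\mathcal S}G+W+2\sqrt n\,Z_1-\big(2\sqrt n+\omega\|W\|_*/r\big)UV^T$$
has $f'(X;H)\le0$, and its four terms are mutually orthogonal. With probability $1-o(1)$,
$$\langle G,H\rangle\ge(8-o(1))nr,\qquad\|H\|_F^2\le\big(4+4(1+\omega)^2+o(1)\big)nr.$$
The bound follows from $\|\Pi_{\mathcal D}G\|_F\ge\langle G,H\rangle/\|H\|_F$.

**(c)** Take $X\in\mathcal O_\theta$ and define $X(\varphi)$ as in Appendix C. We first show that, for $0<2\varphi<\alpha$,
$$f(X(\varphi))=r\psi(\varphi),\qquad\psi(\varphi)=\cos(\alpha-2\varphi).$$

For the lower bound, pair $X(\varphi)$ with
$$Y=\cos\alpha\,(U_0V_0^T-U_1V_1^T)+\sin\alpha\,(U_0V_1^T+U_1V_0^T).$$
This matrix satisfies $\|Y\|=1$ and $\|PYQ\|=\kappa$, and the pairing equals $r\psi(\varphi)$.

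For the upper bound, take $M=\mu U_0V_0^T$ with $\mu=\sin(\alpha-2\varphi)/\sin\alpha$. Let $e(\varphi)=(\cos\varphi,\sin\varphi)^T$. The $2\times2$ matrix $e(\varphi)e(\varphi)^T-\mu\,e(0)e(0)^T$ is diagonal in the basis $e(\alpha/2),\,e(\alpha/2+\pi/2)$. Its first diagonal entry is nonnegative and its second is nonpositive. Their difference is $\psi(\varphi)-\kappa\mu$. Hence $\|X(\varphi)-M\|_*+\kappa\|M\|_*=r\psi(\varphi)$.

In particular $f$ is constant on $\mathcal O_\theta$, so $\mathcal S\subset\mathcal D(f,X)$. Evaluate $\psi$ and $\psi'$ at $\theta$, and put
$$\rho=\frac1{\psi^2+\psi'^2/2}=\frac1{1+\sin^2(\alpha-2\theta)},\qquad H=-\rho\Big(\psi X+\frac{\psi'}2X'(\theta)\Big).$$
Then $\|H\|_F^2=\rho r$. Homogeneity and the formula for $f(X(\varphi))$ give $f'(X;H)=-r$. Since $f(Z_1)\le\|Z_1\|_*=r$, subadditivity gives $f'(X;H+Z_1)\le0$. Lemma 4 yields the constant $2+4/\rho=6+4\sin^2(\alpha-2\theta)$. $\blacksquare$
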